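\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Worst-Case Performance of Threshold Policies in Queuing Systems with Preferred Service Completion Times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In curbside pickup, an order can be prepared early at a cost of $c_e$ per period, and an order that does not fit into the regular capacity is outsourced at a cost of $c_o$. \c{C}avdar and I\c{s}{\i}k modeled this tradeoff as a queue with independent, bounded arrivals. They showed that a threshold policy is optimal for a planning horizon of two periods, and proposed one fixed threshold per lead time for longer horizons. We determine how much this class of policies can lose. Let $r=c_o/c_e\geq1$. For every horizon of three or more periods, there is a single-server system in which all such policies cost at least $\sqrt r/12$ times the optimum. Conversely, every system has explicit thresholds that cost at most $C\sqrt r$ times the optimum, where the constant $C$ does not depend on the horizon, the capacity or the arrival distributions. We also show that if one step of policy improvement is applied to the best threshold policy, the worst-case ratio over all horizons is still $r^{1/2-o(1)}$.
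\end{abstract}

\section{Introduction}

A store that offers curbside pickup learns about much of its work before that work is due. It can use a quiet hour to prepare later orders, but those orders then occupy storage and lose freshness. If it waits, new requests may force it into overtime. A natural operating rule gives each upcoming time slot a limit and works ahead only on the slots that exceed their limits. Such a rule is easy to explain and requires one number per slot.

\citet{CI} formulate this problem as a Markov decision process (MDP) with $M$ servers and a planning horizon of $K$ periods. They prove that a threshold policy is optimal when $K=2$. For longer horizons they propose a threshold heuristic (TH), and a second heuristic (TH1S) that applies one step of policy improvement to it. TH1S attains the optimal cost in every instance they tabulate, but they note that neither heuristic has a guarantee in general systems. This leaves open whether well-chosen thresholds, with or without the improvement step, are always close to optimal.

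We show that the answer is governed by the ratio $r=c_o/c_e$ of the overtime cost to the early service cost. Never serving early is optimal when $r\leq 1$, and is within a factor $r$ of the optimum otherwise. For $r\geq1$, the worst-case ratio of the \emph{best} threshold policy turns out to be $\Theta(\sqrt r)$ for every $K\geq3$, with constants independent of $K$. Thus the optimality result for $K=2$ does not extend to $K=3$ even up to a constant factor. On the other hand, longer horizons, more servers and more variable arrivals add only a constant factor to the loss that already occurs with three periods and one server. One improvement step does not lower the exponent $1/2$ when the worst case is taken over all horizons.

Section 2 reviews related work and Section 3 states the model. We prove the lower bound in Section 4 and construct thresholds that match it in Section 5. Section 6 treats the improvement step, and Section 7 concludes.

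\section{Literature Review}

The closest work is \citet{CI}, from which we take the model, the policy class and the heuristics. \citet{BCI} add customer classes and admission control. They identify suboptimal actions and develop a state aggregation method, which they evaluate numerically. We are not aware of an earlier worst-case analysis of threshold policies for this model with $K\geq3$.

Working ahead under limited capacity is also studied in inventory theory. \citet{OW} characterize optimal production policies with advance demand information. \citet{LRST} obtain a 2-approximation for capacitated systems by charging the costs of a balancing policy to those of an optimal policy. In these models units are interchangeable and can be made before they are ordered. A job in our system must arrive before it can be served, and it cannot stand in for another job. Tight guarantees for a fixed class of simple rules are known in some other settings. For example, \citet{Hu} gives a $\sqrt2$ guarantee for base-stock policies in continuous-review lost-sales systems. Policy iteration can need exponentially many steps on specially constructed MDPs \citep{Fe,ZY}, but those examples do not address a particular queue or a well-chosen initial policy.

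Our proofs use three familiar ideas. Charging to an optimal policy is in the spirit of \citet{LRST}. Tracing a missed deadline back through a busy interval is standard in deadline scheduling \citep{LL}. The first-passage argument in Lemma~\ref{lem:max} is the one behind the classical maximal inequalities of L\'evy and Ottaviani.

Relative to this literature, we contribute (i) a lower bound that applies to all choices of thresholds, (ii) a matching guarantee that is uniform in the horizon, the capacity and the arrival distributions, and (iii) lower bounds that survive a step of policy improvement.

\section{Problem Formulation}

In period $t$, a number $a_j^t\in\{0,\dots,A\}$ of jobs arrive that are due in period $t+j$, for $0\leq j<K$. These numbers are independent over $t$ and $j$, and $a_j^t$ has distribution $p_j$ with $p_j(0)>0$. The state after arrivals is $x=(x_0,\dots,x_{K-1})$, where $x_j$ counts the waiting jobs with \emph{lead time} $j$, that is, those due $j$ periods later. An action serves $y_j\leq x_j$ of these jobs, with $y_0=x_0$ and $\sum_{j\geq1}y_j\leq(M-x_0)^+$. It costs
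\[
c_o(x_0-M)^++c_e\sum_{j\geq1}jy_j .
\]
Throughout, $c_e=1$ and $c_o=r\geq1$. The MDP is finite and unichain, so a stationary policy attains the minimum long-run average cost $g^*$ \citep{Pu}. We start the system empty in period 1.

Let $o_t=(x_0-M)^+$ be the overtime in period $t$, and write $o[w,t]=o_w+\dots+o_t$. Let $I_t$ count the jobs that have been served by the end of period $t$ and are due after $t$, with $I_0=0$. A job served $j$ periods early is counted in $I_t$ for $j$ periods. The average cost of a stationary policy $\pi$ is therefore
\[
g(\pi)=H(\pi)+rU(\pi),
\]
where $H(\pi)$ and $U(\pi)$ are the long-run averages of $\E I_t$ and $\E o_t$. Starred quantities refer to a fixed optimal stationary policy.

The \emph{threshold policy} $S=(0,s_1,\dots,s_{K-1})$, with $s_j\in\{0,1,\dots,\infty\}$, chooses
\begin{equation}\label{eq:th}
y_0=x_0,\qquad y_j=\min\Big\{(x_j-s_j)^+,\ \Big(M-\sum_{i<j}y_i\Big)^+\Big\},\quad j=1,\dots,K-1.
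\end{equation}
The thresholds may depend on all the parameters of the system, but not on its state. Taking $s_j=\infty$ for all $j\geq 1$ gives the \emph{do-nothing} policy (DN).

\medskip\noindent\textbf{Example:} Let $M=1$ and $K=3$. A threshold policy that idles in both $(0,1,0)$ and $(0,0,1)$ has $s_1,s_2\geq1$, so it also idles in $(0,1,1)$. After idling in either of the first two states, one further job with positive lead time can still be handled without overtime. After idling in the third, one further job can lead to $(1,2,0)$, where overtime is certain.

\section{Suboptimality of Threshold Policies}

The example becomes expensive when the first two states are much more frequent than the third.

\begin{Theorem}\label{thm:lower}
For every $K\geq3$ and $r\geq1$, there is a system with $M=1$, $A=1$ and $g^*>0$ in which every threshold policy $S$ satisfies $g(S)\geq\frac{1}{12}\sqrt r\,g^*$.
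\end{Theorem}

\begin{proof}
Let $a_1^t$ and $a_2^t$ be Bernoulli with mean $\varepsilon\in(0,1)$, and let there be no other arrivals. Two jobs can share a due date, so $g^*>0$. The claim is trivial if $r\leq144$. Otherwise take $\varepsilon=r^{-1/2}$.

Fix $S$. With probability $(1-\varepsilon)^4$ nothing arrives in periods $t-2$ and $t-1$, and the queue is then empty before the arrivals of period $t$. If $s_1=0$ or $s_2=0$, an arrival with the corresponding lead time causes an early service in period $t$. If $s_1,s_2\geq1$, the arrivals $a_1^t=a_2^t=a_1^{t+1}=1$ lead through the states $(0,1,1)$ and $(1,2,\cdot)$ to overtime in period $t+2$. Hence
\[
g(S)\geq(1-\varepsilon)^4\min\{\varepsilon,r\varepsilon^3\}=(1-\varepsilon)^4\varepsilon .
\]

Now consider the policy that serves early exactly when $x_0=0$ and $x_1+x_2\geq2$. It then serves a job with lead time 1, which exists because $x_2\leq1$. An early service in period $t$ requires two of $a_2^{t-1},a_1^t,a_2^t$ to equal 1, so $H\leq3\varepsilon^2$.

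Suppose this policy uses overtime in period $t$. Then $o_t=1$, both possible jobs due in $t$ have arrived, and neither was served early. In period $t-1$ we had $x_1=2$, so the server was occupied by a job due in $t-1$. That job and the first job due in $t$ were both waiting in period $t-2$. The server was therefore used in period $t-2$ for a fourth job, due in $t-1$ or $t-2$. It follows that $U\leq\varepsilon^2(\varepsilon^2+4\varepsilon^2)$. Thus $g^*\leq3\varepsilon^2+5r\varepsilon^4=8\varepsilon^2$, and
\[
\frac{g(S)}{g^*}\geq\frac{(1-\varepsilon)^4}{8\varepsilon}\geq\frac{\sqrt r-4}{8}\geq\frac{\sqrt r}{12}.\qedhere
\]
\end{proof}

A Bernoulli distribution is a Poisson distribution truncated at $A=1$, so these arrivals belong to the family used in the experiments of \citet{CI}.

\section{Development of Threshold Policies: A Matching Guarantee}

We now construct thresholds for an arbitrary system. They spend on the order of $\sqrt r\,g^*$ on early service. In return, their overtime is at most twice the optimal overtime plus a term of order $g^*/\sqrt r$. The lemmas of this section are proved in Appendix~\ref{app}.

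\subsection{Preliminary Bounds}

It is convenient to group arrivals by due date. Put $a_j(d)=a_j^{d-j}$, with $a_j(d)=0$ for $j\geq K$. We also draw arrivals for periods $t\leq0$, but do not admit them to the system. The vectors $(a_j(d))_{j\geq0}$ are then independent and identically distributed over $d$. For $j\geq1$, define
\[
Z_j(d)=\sum_{i\geq j}a_i(d),\qquad B_j(d)=\sum_{1\leq i<j}a_i(d).
\]
In period $d-j$, the demand $Z_j(d)$ is known and $B_j(d)+a_0(d)$ is still to come. We omit $d$ when only distributions matter. Note that $Z_j$ and $B_j$ are independent, $Z_j+B_j=Z_1$, and $B_1=0$. Let
\[
N=\min\{s\in\mathbb Z_{\geq0}:P(a_0\geq M-s)\geq1/r\},\qquad D=\E(Z_1-N)^+ .
\]
Thus $N\leq M$ is the capacity left after a reserve for same-period requests, and
\begin{equation}\label{eq:N}
P(a_0>M-N)<1/r\quad\text{if }N>0.
\end{equation}

\begin{Lemma}\label{lem:D}
We have $g^*\geq D$ and $g(\mathrm{DN})\leq rg^*$. If $D=0$, then DN is optimal.
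\end{Lemma}

The next lemma controls all lead times at once, without a factor that grows with their number.

\begin{Lemma}\label{lem:max}
Let $j$ range over a finite set of positive integers, let $c_j$ be integers, and let $\mu,\eta>0$.
\begin{itemize}
\item[(a)] If $\E(Z_j-c_j+1)^+\geq\mu$ for all $j$, then $P(c_j+B_j>N\text{ for some }j)\leq D/\mu$.
\item[(b)] If $P(Z_j\geq c_j)\geq\eta$ for all $j$, then $\E\max_j(c_j+B_j-N)^+\leq D/\eta$.
\item[(c)] If $P(B_j\geq c_j)\geq\eta$ for all $j$, then $\E\max_j(Z_j+c_j-N)^+\leq D/\eta$.
\end{itemize}
\end{Lemma}

Next we compare the overtime of a threshold policy $S$ with that of the optimal policy. For a period $t$ with $o_t>0$ under $S$, let $u=u(t)\geq1$ be the earliest period such that, in every period of $[u,t]$, $S$ serves at least $M$ jobs that are due by $t$. In each period $w\in[u,t]$, it then serves exactly $M+o_w$ jobs, all due by $t$. Let $n=t-u+1$. For $1\leq j\leq n$, put $d_j=u-1+j$, and let $\bar x_j$ count the jobs due in $d_j$ that are waiting at the end of period $u-1$.

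If $u>1$, fewer than $M$ jobs with lead time at most $n$ were served in period $u-1$, so the capacity term in \eqref{eq:th} did not bind for these lead times. If $u=1$, every $\bar x_j$ is zero. This gives the first relation below, and counting the jobs served in $[u,t]$ gives the second:
\begin{equation}\label{eq:busy}
\bar x_j\leq\min\{s_j,Z_j(d_j)\},\qquad \sum_{j=1}^n\big(\bar x_j+B_j(d_j)+a_0(d_j)\big)=nM+o[u,t].
\end{equation}
For $j\geq K$ we have $\bar x_j=0$, and $s_j\geq 0$ may be given any value.

\begin{Lemma}\label{lem:charge}
For each $w\geq1$, let $\alpha_w\geq0$ be a function of the arrivals in periods $w,w+1,\dots$, with $\E\alpha_w\leq\bar\alpha$. Call a period $t$ with $o_t>0$ \emph{covered} if $\bar x_1=\dots=\bar x_n=0$ or $\sum_{w=u}^t\alpha_w\geq1$. Then
\[
\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\E\big[o_t\one\{t\text{ is covered}\}\big]\leq2U^*+\bar\alpha H^*.
\]
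\end{Lemma}

\subsection{The Thresholds}

Assume $D>0$, and set
\[
R=\lceil\sqrt r\rceil,\qquad m=RD,\qquad \ell=\lfloor R^{1/6}\rfloor,\qquad\theta=\ell^2/R .
\]
Then $(\ell\theta)^2\leq1/R$. There is an absolute constant $r_0\geq400$ such that all $r\geq r_0$ satisfy
\begin{equation}\label{eq:large}
\ell\geq20,\qquad\theta\leq1/10,\qquad51e^{-\ell/50}\leq1/R,\qquad243\,\ell\theta^2\leq1/R .
\end{equation}
Assume $r\geq r_0$. Let
\[
\tau_j(\mu)=\min\{s\in\mathbb Z_{\geq0}:\E(Z_j-s)^+\leq\mu\}
\]
be the lowest threshold with expected excess at most $\mu$. Let $\beta_j$ and $\zeta_j$ be the smallest integers with $P(B_j>\beta_j)\leq1/10$ and $P(Z_j>\zeta_j)\leq1/10$. They are nonnegative, and both $P(B_j\geq\beta_j)$ and $P(Z_j\geq\zeta_j)$ exceed $1/10$. Define preliminary thresholds
\[
v_j=\begin{cases}
\tau_1(3m)&j=1,\\
\tau_j(m)&j=2,3,\\
\tau_j(m/\ell^2)&4\leq j\leq\ell,\\
(N-\beta_j)^+&\ell<j\leq R .
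\end{cases}
\]
We then lower them by a total of up to $\lfloor m\rfloor$, starting from the shortest lead time:
\begin{equation}\label{eq:S}
b_j=\min\Big\{v_j,\ \lfloor m\rfloor-\sum_{i<j}b_i\Big\},\qquad s_j=v_j-b_j\quad(1\leq j\leq R),\qquad s_j=\infty\quad(j>R).
\end{equation}
Call the resulting policy $\hat S$. Only the thresholds with $j<K$ affect it. They can be computed by convolution in $O(K^2A^2)$ arithmetic operations, without solving an MDP.

Since $m/\ell^2=D/\theta\geq D\geq\E(Z_j-N)^+$, every $v_j$ is at most $N$. If $\tau_j(\mu)>0$, then $\E(Z_j-\tau_j(\mu)+1)^+>\mu$. Lemma~\ref{lem:max}(a) and the definition of $\beta_j$ therefore show that, whenever $v_j>0$,
\begin{equation}\label{eq:crowd}
P(v_j+B_j>N)\leq\theta\quad\text{for }j\leq\ell,\qquad P(v_j+B_j>N)\leq1/10\quad\text{for }j\leq R .
\end{equation}

\begin{Lemma}\label{lem:H}
The early service cost of $\hat S$ satisfies $H(\hat S)\leq20m$.
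\end{Lemma}

\subsection{The Guarantee}

\begin{Theorem}\label{thm:upper}
There is an absolute constant $C$ such that, for all $K$, $M$, $A$, arrival distributions $p_j$ and $r\geq1$, some threshold policy costs at most $C\sqrt r\,g^*$. Specifically, $g(\hat S)\leq67\sqrt r\,g^*$ whenever $D>0$ and $r\geq r_0$.
\end{Theorem}

\begin{proof}
If $D=0$ or $r<r_0$, Lemma~\ref{lem:D} gives $g(\mathrm{DN})\leq\sqrt{r_0}\sqrt r\,g^*$. It remains to prove the statement about $\hat S$. We choose weights for Lemma~\ref{lem:charge}, and then show that uncovered overtime in period $t$ requires an unlikely event that involves only due dates before $t$.

\medskip\noindent\emph{Step 1: The weights.} For $1\leq j\leq R$, define
\begin{align*}
\Gamma_j(d)&=\max_{1\leq i\leq j}\big(\zeta_i+B_i(d)-N\big)^+,\\
\Lambda_j(d)&=\one\{\tau_i(m)>0\text{ and }\tau_i(m)+B_i(d)>N\text{ for some }1\leq i\leq j\}.
\end{align*}
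Let $F_j=\Lambda_j+4\Gamma_j/m$ and $F_0=0$. The sequence $F_j(d)$ is nondecreasing in $j$, and $F_j(d)$ depends only on arrivals after period $d-j$. Parts (a) and (b) of Lemma~\ref{lem:max} give $\E F_R\leq D/m+40D/m=41/R$.

Call a lead time $j\leq\ell$ \emph{crowded at $w$} if $v_j>0$ and $v_j+B_j(w-1+j)>N$. Let $\mathcal C_w$ be the event that at least two lead times are crowded at $w$. Different lead times concern different due dates, so \eqref{eq:crowd} gives $P(\mathcal C_w)\leq(\ell\theta)^2\leq1/R$. Set
\[
\alpha_w=\frac1R+\one\{N>0,\ a_0^w>M-N\}+\one\{\mathcal C_w\}+\sum_{j=1}^R(F_j-F_{j-1})(w-1+j).
\]
This weight depends only on arrivals from period $w$ onward. The expectation of the last sum telescopes to $\E F_R$. By \eqref{eq:N} and $r\geq R$, we get $\E\alpha_w\leq44/R$.

\medskip\noindent\emph{Step 2: Uncovered overtime.} Suppose $o_t>0$ and $t$ is not covered, and use the notation of \eqref{eq:busy}. The first term of the weights gives $n<R$. Some $\bar x_j$ is positive, so $s_j>0$ for some $j\leq n$. Hence $N>0$, and \eqref{eq:S} gives $\sum_{j\leq n}b_j=\lfloor m\rfloor$. The second and third terms now show that $a_0^w\leq M-N$ throughout $[u,t]$ and that $\mathcal C_u$ does not occur.

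For each $j\leq n$, the increments $(F_i-F_{i-1})(d_j)$ with $i\leq j$ appear in the weights of periods $u,\dots,d_j$. Thus $\sum_{j\leq n}F_j(d_j)<1$, and so
\begin{equation}\label{eq:small}
\Lambda_j(d_j)=0\quad(j\leq n),\qquad\sum_{j\leq n}\Gamma_j(d_j)<m/4 .
\end{equation}
Define
\[
\xi_j=\bar x_j+B_j(d_j)-N-\Gamma_j(d_j),\qquad\Delta_j=\xi_j+b_j/4 .
\]
By \eqref{eq:busy}, $\sum_{j\leq n}(\bar x_j+B_j(d_j)-N)\geq o[u,t]\geq1$. Consequently,
\begin{equation}\label{eq:pos}
\sum_{j=1}^n\Delta_j>1-\frac m4+\frac{\lfloor m\rfloor}4>0 .
\end{equation}
Also, $\bar x_j\leq Z_j(d_j)$ gives $\xi_j\leq Z_1(d_j)-N$. Averaging two bounds on $\xi_j$ with weights $3/4$ and $1/4$ shows that, for any $c$ and $c'$,
\begin{equation}\label{eq:avg}
Z_1(d_j)\leq N-c\ \text{ and }\ \xi_j\leq c'-b_j\quad\Longrightarrow\quad\Delta_j\leq(c'-3c)/4 .
\end{equation}

\medskip\noindent\emph{Step 3: Long intervals, $n>\ell$.} Let $\sigma=\max_{j\leq R}(v_j-\zeta_j)^+$, which is not random. Since $\bar x_j\leq v_j-b_j$ and $\Gamma_j\geq\zeta_j+B_j-N$, we have $\xi_j\leq\sigma-b_j$, and hence $\Delta_j\leq\sigma$, for all $j\leq n$. By \eqref{eq:pos}, this case can occur only if $\sigma>0$. An index $i$ attaining the maximum then has $v_i=\zeta_i+\sigma>0$, so \eqref{eq:crowd} gives
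\[
P(Z_1>N-\sigma)\leq P(Z_i>\zeta_i)+P(v_i+B_i>N)\leq1/5 .
\]
Call a due date $d$ \emph{heavy} if $Z_1(d)>N-\sigma$. If $d_j$ is not heavy, \eqref{eq:avg} gives $\Delta_j\leq-\sigma/2$. By \eqref{eq:pos}, more than $n/3$ of $d_1,\dots,d_n$ are heavy.

For $n\geq21$ we have $n/3-1\geq0.3(n-1)$. The following event $\mathcal E_t$ must therefore occur: for some $k\geq\ell$, at least $0.3k$ of the due dates $t-k,\dots,t-1$ are heavy. The inequality of \citet{Ho} states that a sum of $k$ independent indicators exceeds its mean by at least $\delta k$ with probability at most $e^{-2\delta^2k}$. With $\delta=1/10$ and \eqref{eq:large},
\[
P(\mathcal E_t)\leq\sum_{k\geq\ell}e^{-k/50}\leq51e^{-\ell/50}\leq1/R .
\]
If $\sigma=0$, we let $\mathcal E_t$ be empty.

\medskip\noindent\emph{Step 4: Short intervals, $n\leq\ell$.} If $j\leq n$ is not crowded at $u$, then
\begin{equation}\label{eq:notcrowd}
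\xi_j\leq-b_j,\quad\text{and so}\quad\Delta_j\leq0 .
\end{equation}
When $v_j>0$, this follows from $\bar x_j\leq v_j-b_j$. When $v_j=0$, it follows from $\bar x_j=b_j=0$ and $\Gamma_j\geq B_j-N$. By \eqref{eq:pos} and the failure of $\mathcal C_u$, exactly one lead time $j_0\leq n$ is crowded at $u$. For $j\leq3$ we have $v_j\leq\tau_j(m)$, so \eqref{eq:small} forces $4\leq j_0\leq n$.

Let $\kappa=\max_{4\leq j\leq\ell}(v_j-\tau_j(m))\geq0$, which is again not random. For $j=j_0$ we have
\[
\tau_j(m)+B_j(d_j)-N\leq\Gamma_j(d_j).
\]
Indeed, if $\tau_j(m)>0$, the left side is nonpositive by \eqref{eq:small}. If $\tau_j(m)=0$, the inequality follows from the definition of $\Gamma_j$. Since $\bar x_j\leq\tau_j(m)+\kappa-b_j$, we obtain $\Delta_{j_0}\leq\kappa$. By \eqref{eq:pos}, $\kappa>0$.

Let $i$ attain the maximum defining $\kappa$, so that $0<\kappa\leq v_i\leq N$. On the event $\{v_i+B_i\leq N\}$ we have $Z_1-N+\kappa\leq Z_i-\tau_i(m)$. The complement has probability at most $\theta$, and there we use $(Z_1-N+\kappa)^+\leq\kappa+(Z_1-N)^+$. Hence
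\begin{equation}\label{eq:kappa}
\E(Z_1-N+\kappa)^+\leq m+\kappa\theta+D\leq2m+\kappa\theta .
\end{equation}
If $\kappa\theta\leq m$, then \eqref{eq:kappa} gives $v_1=\tau_1(3m)\leq N-\kappa$. As $B_1=0$, this yields $\Delta_1\leq-\kappa$. Together with \eqref{eq:notcrowd} and $\Delta_{j_0}\leq\kappa$, it contradicts \eqref{eq:pos}.

Short intervals can therefore occur only if $\kappa\theta>m$. In that case, Markov's inequality and \eqref{eq:kappa} give
\[
P(Z_1>N-2\kappa/3)\leq\frac{3\kappa\theta}{\kappa/3}=9\theta .
\]
If $j\leq3$ and $Z_1(d_j)\leq N-2\kappa/3$, then \eqref{eq:avg} and \eqref{eq:notcrowd} give $\Delta_j\leq-\kappa/2$. Two such indices would contradict \eqref{eq:pos}. The following event $\mathcal E_t'$ must therefore occur: for some $k\in\{4,\dots,\ell\}$, at least two of the due dates $t-k+1$, $t-k+2$, $t-k+3$ have $Z_1>N-2\kappa/3$. By \eqref{eq:large},
\[
P(\mathcal E_t')\leq3\ell(9\theta)^2\leq1/R .
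\]
If $\kappa\theta\leq m$, we let $\mathcal E_t'$ be empty.

\medskip\noindent\emph{Step 5: The total cost.} An uncovered period has $a_0^t\leq M-N$, so its overtime is at most $(Z_1(t)-N)^+$. The event $\mathcal E_t\cup\mathcal E_t'$ involves only due dates before $t$, so it is independent of $Z_1(t)$. The expected uncovered overtime in any period is thus at most $2D/R$. Lemma~\ref{lem:charge} now gives
\[
U(\hat S)\leq2U^*+\frac{44H^*+2D}{R}.
\]
Using Lemmas~\ref{lem:D} and~\ref{lem:H}, $\sqrt r\leq R\leq\sqrt r+1$ and $\sqrt r\geq20$, we conclude that
\[
g(\hat S)\leq(20R+2\sqrt r)D+44\sqrt r\,H^*+2rU^*\leq23\sqrt r\,g^*+44\sqrt r\,g^* .\qedhere
\]
\end{proof}

\section{Limits of One-Step Policy Improvement}

A step of policy improvement computes the bias $h$ of an initial policy. In each state, it then selects an action that minimizes the immediate cost plus the expected bias of the next state. For $M=1$ and $r\geq1$, the initial policy TH of \citet[eq.~(16)]{CI} has $s_j=0$ if
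\[
r\geq1+\frac{p_{j-1}(0)}{1-p_{j-1}(0)^2-p_{j-1}(0)p_{j-1}(1)},
\]
and $s_j=1$ otherwise. When $p_{j-1}(0)=1$, we give the right side its limiting value $+\infty$.

\begin{Theorem}\label{thm:pi}
Fix $K$, and let $M=1$ and $A=2$. The following hold as $r\to\infty$, for any tie-breaking in the improvement step and with constants that depend on $K$.
\begin{itemize}
\item[(i)] If $K\geq3$, there are systems with $g(\mathrm{TH1S})/g^*=\Omega\big(r^{(K-2)/(2K-3)}\big)$.
\item[(ii)] If $K\geq4$, there are systems in which TH is the unique best threshold policy and $g(\mathrm{TH1S})/g^*=\Omega\big(r^{(K-3)/(2K-4)}\big)$.
\end{itemize}
\end{Theorem}

In these systems TH fails to react to a rare dangerous state. The improvement step assumes that this failure will persist, and so it starts working ahead long before the danger is real.

\begin{proof}
Let $L=K-1$. Take $k=1$ for (i) and $k=2$ for (ii), and define $p$ by $r=Kp^{k-2L}$, so that $p\to0$. All jobs arrive with lead time $L$. A period brings one job (a \emph{single}) with probability $p$, two jobs (a \emph{double}) with probability $p^L$, and none otherwise. Then $g^*>0$ and TH is $(0,1,\dots,1)$.

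Divide time into \emph{cycles}, each ending as soon as it contains $L$ consecutive periods without arrivals. Under every policy, the queue is empty at the end of a cycle. The \emph{weight} of a cycle counts 1 for each single and $L$ for each double. There are at most $2^\nu$ sequences of singles and doubles with weight $\nu$. Each has probability at most $(Lp)^\nu$, since each of its at most $\nu$ terms is preceded by a gap of $0,\dots,L-1$ empty periods. If $J$ is the number of jobs arriving in the cycle, it follows that, for fixed $\nu\geq0$,
\begin{equation}\label{eq:cycle}
\E\big[(1+J)\one\{\text{weight}\geq\nu\}\big]\leq\sum_{i\geq\nu}(1+2i)(2Lp)^i=O(p^\nu).
\end{equation}
A cycle has length between $L$ and $L(1+J)$, so its mean length is $\Theta(1)$. The average cost of a stationary policy therefore has the same order as its expected cost per cycle.

\medskip\noindent\emph{The optimal cost.} Consider the policy that serves early exactly when $x_0=0$ and either $\sum_jx_j\geq L$ or some $x_j=2$. It then serves a job with the earliest due date. Early service occurs only in cycles of weight at least $L$.

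Suppose it uses overtime in period $t$. Let $u-1$ be the last earlier period of the cycle in which no job is served, or the period preceding the cycle if there is none. At the end of period $u-1$ there are $Q\leq L-1$ waiting jobs, with distinct due dates in $[u,u+L-1]$. Jobs are served in order of arrival, so at least $t-u+2$ jobs due in $[u,t]$ are served in $[u,t]$. This forces $t\geq u+L$, and at least $L+1-Q$ of the due dates $u+L,\dots,t$ must carry doubles. The weight is thus at least $Q+L(L+1-Q)\geq3L-1$. By \eqref{eq:cycle},
\begin{equation}\label{eq:opt}
g^*=O(p^L+rp^{3L-1})=O(p^L).
\end{equation}

\medskip\noindent\emph{The improvement step.} TH never serves a single early. Hence $L$ consecutive singles followed at once by a double cause overtime. In a cycle with at most one double, this is the only way that TH can incur overtime.

Let $x^\circ$ be the state with one job at each of the $k$ longest lead times and no other jobs. Compare idling in $x^\circ$ with serving one job, and follow TH afterwards through a cycle that begins in the next period. The cycle length does not depend on the action, and both queues end empty. The difference in the expected bias of the next state thus equals the difference in the expected cost of this cycle.

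After idling, $L-k$ singles followed by a double cause overtime, so the expected cost is at least $rp^{2L-k}=K$. After serving one job, $k-1$ singles remain. Early service then requires weight at least $L$, and overtime requires weight at least $2L-k+1$. The expected cost is $O(p^L+rp^{2L-k+1})=O(p)$. The service itself costs at most $L=K-1$, so idling is strictly worse for small $p$.

Consider now a cycle that starts from the empty queue with $k$ consecutive singles. TH1S either serves early before reaching $x^\circ$ or does so in $x^\circ$. Hence $g(\mathrm{TH1S})=\Omega(p^k)$, and \eqref{eq:opt} gives
\[
g(\mathrm{TH1S})/g^*=\Omega(p^{k-L})=\Omega\big(r^{(L-k)/(2L-k)}\big).
\]
These are the two stated exponents.

\medskip\noindent\emph{The best thresholds when $k=2$.} From the empty queue, overtime under TH requires weight at least $2L$. Thus $g(\mathrm{TH})=O(p^L+rp^{2L})=O(p^2)$. A threshold policy with $s_j=0$ for some $j\geq1$ serves an isolated single early, and so costs $\Omega(p)$.

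Every remaining threshold policy other than TH has $s_1,\dots,s_L\geq1$ and some $s_j\geq2$. Suppose a double arrives in period $w$, and singles arrive in all of $w-L,\dots,w-1$ except $w-j$, which is empty. Between the arrival of the double and its due date, the server is free only when the double has lead time $j$, and $s_j$ prevents its service then. Overtime follows, so the policy costs $\Omega(rp^{2L-1})=\Omega(p)$. For small $p$, TH is therefore the unique best threshold policy.
\end{proof}

\begin{Corollary}
Over all systems with cost ratio $r\geq1$ and $g^*>0$, the worst-case ratio between the cost of the best threshold policy and $g^*$ is $\Theta(\sqrt r)$. The same holds for any fixed $K\geq3$, with constants independent of $K$. If one improvement step is applied to the best threshold policy, the worst-case ratio over all horizons is $r^{1/2-o(1)}$ as $r\to\infty$.
\end{Corollary}

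\begin{proof}
The first two statements follow from Theorems~\ref{thm:lower} and~\ref{thm:upper}. In a finite unichain MDP, an improvement step does not increase the average cost \citep[Section~8.6]{Pu}. The last ratio is thus $O(\sqrt r)$. The exponents in Theorem~\ref{thm:pi}(ii) tend to $1/2$ as $K$ grows, which gives the lower bound.
\end{proof}

\section{Conclusion}

We have determined, up to an absolute constant, the worst-case loss from using one fixed threshold per lead time. There is no loss with two periods in the planning horizon, and a factor of order $\sqrt{c_o/c_e}$ with three or more. The loss arises because the risk of overtime depends on the combined load of neighboring periods, while each threshold sees only one period.

These results concern large cost ratios, and they do not conflict with the experiments of \citet{CI}, where $r$ is 2 or 4. Our lower bounds use light traffic and no same-period requests. The constants $r_0$ and $C$ produced by our upper bound are very large, and we have not tried to reduce them. Two questions remain open: the exact exponent after one improvement step for a fixed horizon, and whether some other initial policy gives a constant ratio after one step.

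\appendix
\section{Proofs of the Lemmas}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:D}]
Assign each cost to the due date of the job that incurs it, and fix $d\geq K$. The history before period $d$ determines $z=Z_1(d)$ and the number $e\leq z$ of these jobs served early. It is independent of $a_0(d)$. The conditional expected cost assigned to $d$ is therefore at least
\[
f(e)=e+r\,\E(z-e+a_0-M)^+,
\]
and under DN it equals $f(0)$. Since $rP(a_0\geq M-N)\geq1$, we have $f(e)\geq e+(z-e-N)^+\geq(z-N)^+$. This gives $g^*\geq D$. Since $r\geq1$, we also have $f(e)\geq\E(z+a_0-M)^+=f(0)/r$, which gives $g(\mathrm{DN})\leq rg^*$.

If $D=0$, then $z\leq N$ almost surely. For $0\leq e<z$ we have $N>0$, and \eqref{eq:N} yields
\[
f(e+1)-f(e)=1-rP(a_0>M-z+e)\geq1-rP(a_0>M-N)>0 .
\]
Thus $e=0$ minimizes $f$, and DN is optimal.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:max}]
(a) Consider the event that $j$ is the smallest index with $c_j+B_j>N$. It depends only on $a_1,\dots,a_{j-1}$, so it is independent of $Z_j$. On this event, $Z_1-N\geq Z_j-c_j+1$. It therefore contributes at least $\mu$ times its probability to $D$. Summing over these disjoint events proves the claim.

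(b) Fix an integer $\nu\geq1$. The event that $j$ is the smallest index with $c_j+B_j-N\geq\nu$ is independent of $Z_j$. If in addition $Z_j\geq c_j$, then $Z_1-N\geq\nu$. Hence
\[
\eta\,P\Big(\max_j(c_j+B_j-N)\geq\nu\Big)\leq P(Z_1-N\geq\nu).
\]
Summing over $\nu$ proves the claim.

(c) Repeat the proof of (b) with the largest index $j$ for which $Z_j+c_j-N\geq\nu$. The event that this index equals $j$ depends only on $a_j,a_{j+1},\dots$, so it is independent of $B_j$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:charge}]
Run $S$ and the optimal policy on the same arrivals. Let $o_t>0$ and $w\in[u(t),t]$. During $[w,t]$, policy $S$ serves exactly $(t-w+1)M+o[w,t]$ jobs, all due in $[w,t]$. The optimal policy must also serve these jobs by period $t$. It serves at most $I^*_{w-1}$ of them before $w$, and at most $(t-w+1)M+o^*[w,t]$ during $[w,t]$. Thus
\begin{equation}\label{eq:compare}
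o[w,t]\leq o^*[w,t]+I^*_{w-1}.
\end{equation}
If $w=u(t)$ and every $\bar x_j$ is zero, none of these jobs arrived before $w$, and the last term can be dropped.

The intervals are nested: if $t'\in[u(t),t]$ and $o_{t'}>0$, then $u(t')\geq u(t)$. This is clear if $u(t)=1$. Otherwise, in period $u(t)-1$, policy $S$ served fewer than $M$ jobs due by $t$, and hence fewer than $M$ due by $t'$.

Fix $T$, and first consider the covered periods in $[1,T]$ for which every $\bar x_j$ is zero. Select the last such period $t$, then the last one before $u(t)$, and so on. The selected intervals $[u(t),t]$ are disjoint and contain all these periods. By \eqref{eq:compare} without its last term, their total overtime is at most $o^*[1,T]$.

Apply the same selection to the set $\mathcal T$ of the other covered periods in $[1,T]$. In a selected interval $[u(t),t]$, let $t'$ be the first member of $\mathcal T$. Choose $w\in[u(t'),t']\subseteq[u(t),t]$ to minimize $I^*_{w-1}$. The weights on $[u(t'),t']$ sum to at least 1, so
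\[
I^*_{w-1}\leq\sum_{i=u(t')}^{t'}\alpha_iI^*_{i-1}.
\]
All members of $\mathcal T$ in $[u(t),t]$ lie in $[w,t]$. Applying \eqref{eq:compare} and summing over the selected intervals gives
\[
\sum_{t\in\mathcal T}o_t\leq o^*[1,T]+\sum_{i=1}^T\alpha_iI^*_{i-1}.
\]
Finally, $I^*_{i-1}$ depends only on arrivals before period $i$, so it is independent of $\alpha_i$. Add the two bounds, take expectations, divide by $T$ and let $T\to\infty$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:H}]
Fix a due date, and let $e_i$ count its jobs that are served at least $i$ periods early. Their early service cost is $e_1+\dots+e_R$. We claim that
\[
e_i\leq b_i+\max_{i\leq j\leq R}(Z_j-v_j)^+ .
\]
If $s_i=0$, then $b_i=v_i$, and the claim follows from $e_i\leq Z_i$. Suppose $s_i>0$ and $e_i>0$. Then $b_j=0$ for all $j>i$ by \eqref{eq:S}. Let $j\geq i$ be the lead time at which the last of these $e_i$ jobs is served. At most $Z_j$ jobs have arrived by then, and at least $s_j$ are left waiting. Hence $e_i\leq Z_j-s_j\leq b_i+Z_j-v_j$, which proves the claim.

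Summing over $i$, and using Lemma~\ref{lem:max}(c) for the lead times above $\ell$, we obtain
\begin{align*}
H(\hat S)&\leq m+\sum_{j=1}^{\ell}j\,\E(Z_j-v_j)^++R\,\E\max_{\ell<j\leq R}(Z_j+\beta_j-N)^+\\
&\leq m+\Big(3m+2m+3m+\frac m{\ell^2}\sum_{j=4}^\ell j\Big)+10RD\leq20m .\qedhere
\end{align*}
\end{proof}

\end{document}
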